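# Inexact tensor methods with coarse inner accuracy for unconstrained convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unconstrained minimization of a convex function with Lipschitz continuous $p$th derivative, $p\ge2$. The regularized Taylor models are minimized by a black-box solver, whose only guarantee is a residual $\delta$ in the model value. The known bounds for reaching accuracy $\epsilon$ require $\delta=O(\epsilon^{(p+1)/p})$. We present a method that also uses exact gradients and varies the regularization parameter. For this method, $\delta$ of order $\epsilon^{(3p+3)/(3p+1)}$ is sufficient, and the number of calls is $\epsilon^{-2/(3p+1)-o(1)}$. For deterministic methods in large dimension, the exponent of this complexity is optimal, and no coarser power of $\epsilon$ as inner accuracy is compatible with it. For $p=2,3$ we find the whole trade-off between $\delta$ and the number of calls, up to a factor $\epsilon^{-o(1)}$. In these two cases $\delta$ need not decrease with $\epsilon$.

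**Keywords:** tensor methods; inexact auxiliary problems; acceleration; lower complexity bounds

## 1. Introduction

**Motivation.** At each iteration, a tensor method of order $p$ minimizes a regularized Taylor polynomial of the objective. This can be done only approximately, so one has to decide how large an error is acceptable. Nesterov [14, Theorem 2.1] measured the error by the residual $\delta$ in the value of the auxiliary problem. He proved that the basic method finds an $\epsilon$-solution of a composite convex problem in $O(\epsilon^{-1/p})$ steps if $\delta$ is of order $\epsilon^{(p+1)/p}$.

Doikov and Nesterov [6] let $\delta$ decrease along the iterations, down to the same final level. They also gave an accelerated scheme with $O(\epsilon^{-1/(p+1)})$ inexact steps, up to logarithms. The lower bound $\Omega(\epsilon^{-2/(3p+1)})$ of [2] is matched up to a logarithm in [7,10], and up to a constant in [3,9]. These methods use exact steps or first-order conditions with a relative error; see also [8]. We know of no guarantee that accepts a residual of larger order than $\epsilon^{(p+1)/p}$.

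This exponent has a simple origin. If the gradient at the current point has norm $\epsilon$, the model can decrease only by $O(\epsilon^{(p+1)/p})$. A solver with a larger tolerance may return the current point, and then the basic method stalls.

In this paper we show that the same solver remains useful at much larger tolerances. We call it at additional centres, with larger regularization, and combine the gradients at the points it returns. For every $p\ge2$, and every $\delta$ below $\epsilon$ by a polylogarithmic factor, we obtain an $\epsilon$-solution in

$$\tilde O\Big(\epsilon^{-\frac2{3p+1}}+\delta^{\frac{2p}{p+1}}\epsilon^{-2}\Big)$$

solver calls and gradient evaluations. For $p=2,3$ we obtain the bound

$$\tilde O\Big(\epsilon^{-\frac2{3p+1}}+\delta^{\frac{p-1}{2(p+1)}}\epsilon^{-\frac12}\Big),$$

which allows $\delta>\epsilon$ and is matched by a lower bound for deterministic methods. Here $\tilde O$ hides a factor $\exp(O((\ln\ln\frac1\epsilon)^2))$. Some particular cases follow.

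| Result | Inner accuracy $\delta$ | Number of calls |
|---|---|---|
| [14, Theorem 2.1] | $\epsilon^{(p+1)/p}$ | $O(\epsilon^{-1/p})$ |
| Corollary 4.1, $p\ge2$ | $\epsilon^{(3p+3)/(3p+1)}$ | $\tilde O(\epsilon^{-2/(3p+1)})$ |
| Corollary 4.1, $p\ge2$ | $\epsilon/\mathrm{polylog}(1/\epsilon)$ | $\tilde O(\epsilon^{-2/(p+1)})$ |
| Corollary 5.1, $p=2$ | constant | $\tilde O(\epsilon^{-1/2})$ |
| Corollary 5.1, $p=3$ | $\epsilon^{2/3}$ | $\tilde O(\epsilon^{-1/3})$ |

The second line improves both exponents of the first. For $p=2$ it replaces $\delta=\epsilon^{3/2}$ by $\epsilon^{9/7}$, and for $p=3$ it replaces $\epsilon^{4/3}$ by $\epsilon^{6/5}$.

Unlike [14], we treat only problems without a composite term (see Remark 6.1). The method needs upper bounds on the Lipschitz constant, on the distance to a solution, and on the Hessian over a ball. The Hessian bound enters the complexity only through its logarithm. The constants are large, and we make no claim of practical efficiency.

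In Section 2 we describe an upper-level method driven by affine minorants of the objective. It is a variant of the Monteiro–Svaiter scheme [10], with the damping of Carmon et al. [3], a prescribed schedule as in [9], and a restriction on the momentum as in the intermediate methods of [5].

Section 3 contains the main new construction, which extracts a suitable minorant from a coarse solver. Convex combinations of linearizations are a standard form of certificate [12], and our recursion for the weights is modelled on iterative refinement [15] and multigrid cycles. Section 4 gives the complexity for arbitrary $p$, and Section 5 treats $p=2,3$.

In Section 6 we prove the lower bound by a reduction to first-order methods. Reductions of this type, and bounds similar in shape to our bound for $p=2,3$, appear in [1,4]. There the inexact object is the Hessian, which is a different source of error.

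**Notation and generalities.** We work in $\mathbb R^n$ with the Euclidean norm $|\cdot|$. The induced norms of matrices and multilinear forms are denoted by $\|\cdot\|$. The Taylor polynomial of $f$ of degree $p$ at $z$ is $f_{z,p}$. The letter $c$ stands for positive constants that depend only on $p$ and may change from line to line. The constants $\hat c,c_1,c_2,\dots$ also depend only on $p$, but they are fixed.

## 2. Inexact steps and the upper-level method

Consider the problem

$$f_*=\min_{x\in\mathbb R^n}f(x)=f(x^*).$$

Here $f$ is convex and, for some integer $p\ge2$ and some $L>0$, we have $\|D^pf(x)-D^pf(y)\|\le L|x-y|$ for all $x,y$. Then

$$|f(x)-f_{z,p}(x)|\le\frac{L}{(p+1)!}|x-z|^{p+1}.\tag{1}$$

**Assumption 2.1.** We know $L$, a point $x_0$, a number $R\ge|x_0-x^*|$, and a number $M$ such that $\|\nabla^2f(x)\|\le M$ whenever $|x-x_0|\le41R$.

A finite $M$ always exists. We put $C=LR^{p+1}$ and define

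$$d_{z,K}(x)=\frac K{p+1}|x-z|^{p+1},\qquad \varphi_{z,K}=f_{z,p}+d_{z,K}.$$

This is the model of [14] with $H=p!\,K$. We call $K$ *admissible* if $H\ge pL$. In that case $\varphi_{z,K}$ is convex [13, Theorem 1]. Every $K\ge L$ is admissible. Note that

$$K|x-z|^{p-1}I\preceq\nabla^2d_{z,K}(x)\preceq pK|x-z|^{p-1}I.\tag{2}$$

**Definition 2.1.** Let $\delta>0$. Given $z$ and an admissible $K$, a *$\delta$-solver* returns a point $T=T(z,K)$ with

$$\varphi_{z,K}(T)\le\min_x\varphi_{z,K}(x)+\delta.$$

This is the inexact step of [14, Definition 2.1]. The tolerance $\delta$ is known and is the same in all calls. Within this tolerance, the answers may be adversarial.

By a *call* we mean one use of the solver or one evaluation of $\nabla f$. Our methods access $f$ in no other way, and they perform $O(n)$ additional arithmetic operations per call on average. We write $\rho_\delta=(\delta/L)^{1/(p+1)}$.

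**Definition 2.2.** Let $\bar\lambda,\xi>0$. A triple $(b,g,\lambda)$ with $\lambda\ge\bar\lambda$ is a *$(\bar\lambda,\xi)$-certified step* from $y$ if there is an affine function $l\le f$ with gradient $g$ such that the number

$$D=\frac{|g|^2}{\lambda^2}+\frac{2(f(b)-l(y))}\lambda$$

satisfies

$$D+\tfrac12|b-y|^2\le\begin{cases}\xi^2,&\lambda=\bar\lambda\quad\text{(short step)},\\-\xi^2/4,&\lambda>\bar\lambda\quad\text{(long step)}.\end{cases}\tag{3}$$

Fix an integer $N\ge1$ and parameters $K>0$ and $\bar t\in[1,\infty]$. Put $r=R\sqrt{8/N}$ and, for $i\ge0$,

$$t_i=\min\Big\{\bar t,\,1+\frac i{p+1}\Big\},\quad \xi_i=\frac r{t_i},\quad \bar\rho_i=\max\{\xi_i,\rho_\delta\},\quad \bar\lambda_i=K\bar\rho_i^{\,p-1}.$$

> **Upper-level method.** Set $v_0=x_0$, $A_0=0$, $i=0$. For $k=0,\dots,N-1$:
>
> 1. Put $y_k=x_k+(v_k-x_k)/t_i$.
> 2. Find a $(\bar\lambda_i,\xi_i)$-certified step $(b_k,g_k,\lambda_k)$ from $y_k$.
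> 3. Put $a_k=t_i/\lambda_k$, $A_{k+1}=A_k+a_k$, $v_{k+1}=v_k-a_kg_k$, and $x_{k+1}=x_k+\frac{t_ia_k}{A_{k+1}}(b_k-x_k)$.
> 4. If the step was short, increase $i$ by one.

**Lemma 2.1.** *Whenever the method reaches iteration $k$, we have $|y_k-x^*|\le8R$. Moreover, with $\tau=\min\{\bar t,N\}$,*

$$f(x_N)-f_*\le\frac{cKR^2}{N\tau}\max\Big\{\frac r\tau,\rho_\delta\Big\}^{p-1}.\tag{4}$$

**Proof.** We first show that $t_i(t_i-1)/\bar\lambda_i\le A_k$ at the start of each iteration. This holds for $k=0$ and is preserved by long steps. After a short step, $A_{k+1}\ge t_i^2/\bar\lambda_i$. By the inequality of arithmetic and geometric means,

$$t_{i+1}^p(t_{i+1}-1)\le\Big(t_{i+1}-\frac1{p+1}\Big)^{p+1}\le t_i^{p+1}.$$

Since $\bar\lambda_i/\bar\lambda_{i+1}\le(t_{i+1}/t_i)^{p-1}$, we get $t_{i+1}(t_{i+1}-1)/\bar\lambda_{i+1}\le t_i^2/\bar\lambda_i$, as required. Consequently $t_ia_k\le A_{k+1}$, so $x_{k+1}$ is a convex combination of $x_k$ and $b_k$.

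Write $t=t_i$ and $a=a_k$, and let $l$ be the minorant of step $k$. Since $ty_k=(t-1)x_k+v_k$,

$$t\,l(y_k)\le(t-1)f(x_k)+f_*+\langle g_k,v_k-x^*\rangle.$$

By convexity, $A_{k+1}f(x_{k+1})\le(A_k-(t-1)a)f(x_k)+taf(b_k)$. Together these inequalities give

$$A_{k+1}(f(x_{k+1})-f_*)\le A_k(f(x_k)-f_*)+a\langle g_k,v_k-x^*\rangle+ta\,(f(b_k)-l(y_k)).$$

Hence $P_k=2A_k(f(x_k)-f_*)+|v_k-x^*|^2$ satisfies $P_{k+1}\le P_k+t^2D$. By (3),

$$P_{k+1}+\tfrac12t^2|b_k-y_k|^2\le P_k+\begin{cases}r^2&\text{for a short step},\\-r^2/4&\text{for a long step}.\end{cases}\tag{5}$$

Since $P_0+Nr^2\le9R^2$, we obtain $P_k\le9R^2$, $|v_k-x^*|\le3R$ and $t|b_k-y_k|\le5R$. The identity

$$A_{k+1}x_{k+1}=A_kx_k+a\,(v_k+t(b_k-y_k))$$

now gives $|x_k-x^*|\le8R$ by induction. The same bound follows for $y_k$.

Let $S$ be the number of short steps. By (5), $0\le R^2+Sr^2-(N-S)r^2/4$, which means $S\ge N/10$. At least $N/20$ indices $i<S$ satisfy $i+1\ge S/2$, and for them $t_i\ge\tau/(20(p+1))$. Now (4) follows from $A_N\ge\sum_{i<S}t_i/\bar\lambda_i$ and $f(x_N)-f_*\le9R^2/(2A_N)$. ■

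## 3. Certifying an inexact tensor step

The gradient at an inexact step does not certify it, because a small error in a direction of high curvature can make the gradient very large. We cancel this error by mixing in gradients from other points.

Fix an integer $J\ge1$. Let $c_1$ be the constant of Lemma 3.1 below. Put $\hat c=p\cdot17^{p-1}$ and $c_2=2(11+c_1+\hat c)$, and let $c_3\ge20c_2^2$. Define

$$\mu_0=4^p,\quad\mu_{j+1}=\mu_j^2,\quad m=p2^J,\quad\sigma_j=2(64c_2^2)^{J-j},\quad\eta=\frac1{c_3\sigma_0},\quad K=\frac{\mu_0}{\eta^2}L.\tag{6}$$

Thus $\mu_J^{1/2}=2^m$. Given $y$ and $\bar\rho\ge\rho_\delta$, we start with the ordinary inexact step:

$$b=T(y,K),\qquad\rho=\max\{|b-y|,\bar\rho\},\qquad\lambda=K\rho^{p-1}.\tag{7}$$

Throughout this section we assume that

$$\|\nabla^2f(x)\|\le\lambda\mu_J/\mu_0\quad\text{for }|x-b|\le\rho.\tag{8}$$

It is convenient to change the units. We move the origin to $b$, take $\rho$ as the unit of length, and divide $f$ by $\lambda\rho^2/\mu_0$. The models, the solver and condition (3) transform accordingly. In the new units,

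$$b=0,\quad\rho=1,\quad|y|\le1,\quad K=\lambda=\mu_0,\quad\delta\le L=\eta^2,\quad\|\nabla^2f(x)\|\le\mu_J\ \text{ for }|x|\le1.\tag{9}$$

Put

$$\bar g=-\nabla d_{y,K}(0)=\mu_0|y|^{p-1}y,\qquad s=\nabla f(0)-\bar g.$$

We are looking for a minorant with gradient close to $\bar g$, so $s$ is the error to be cancelled. To measure it, let $\psi(h)=f(h)-f(0)-\langle\nabla f(0),h\rangle\ge0$ and

$$Q_j=\{h:\ \psi(h)+\mu_j|h|^2\le1\},\qquad\|w\|_j=\max_{h\in Q_j}|\langle w,h\rangle|.$$

These norms appear only in the analysis. The sets $Q_j$ are convex, compact and decreasing in $j$, and $|h|\le\mu_j^{-1/2}\le\frac14$ on $Q_j$. By (9), $Q_J$ contains the ball of radius $\frac12\mu_J^{-1/2}$. Therefore

$$\|w\|_{j+1}\le\|w\|_j\le\mu_j^{-1/2}|w|,\qquad|w|\le2\mu_J^{1/2}\|w\|_J.\tag{10}$$

**Lemma 3.1.** *There is a constant $c_1$, depending only on $p$, such that for all $h,u\in Q_0$ and $|t|\le1$,*

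$$\|\nabla\psi(h)\|_0\le c_1,\qquad\langle\nabla^2f(h+tu)u,u\rangle\le c_1.$$

**Proof.** Of the parameters, we use only that $L\le1$. For $x\in\mathbb R^n$ and $|u|\le1$, let $\chi(t)=\psi(x+tu)$, and let $P$ be its Taylor polynomial of degree $p$ at zero. Then $|\chi-P|\le1$ on $[0,1]$ and $|\chi''-P''|\le2^{p-1}$ on $[-2,2]$. All norms on polynomials of degree at most $p$ are equivalent. So there is $\kappa$, depending only on $p$, such that

$$\max_{|t|\le2}\chi''(t)\le\kappa\Big(1+\max_{0\le t\le1}\chi(t)\Big).\tag{11}$$

Take $x=0$ and $u\in Q_0$. Then $\chi\le1$ on $[0,1]$ and $\chi(0)=\chi'(0)=0$, so $\psi(tu)\le4\kappa$ for $|t|\le2$. By convexity,

$$\psi(h+tu)\le\tfrac12\psi(2h)+\tfrac12\psi(2tu)\le4\kappa,\qquad|t|\le1.$$

Hence $\pm\langle\nabla\psi(h),u\rangle\le\psi(h\pm u)-\psi(h)\le4\kappa$. Applying (11) with $x=h$ bounds the second derivative by $\kappa(1+4\kappa)$. ■

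**Lemma 3.2.** *Let $|z|\le2$, $K'\ge L$, $d=d_{z,K'}$ and $h=T(z,K')$. Suppose that $h\in Q_j$ and*

$$\nabla^2d(x)\preceq\hat c\mu_jI\quad\text{for }|x|\le2\mu_j^{-1/2}.\tag{12}$$

*Then $\|\nabla f(h)+\nabla d(h)\|_j\le c_2\eta/2$.*

**Proof.** Since $3^{p+1}/(p+1)!\le5$, inequality (1) gives

$$|\varphi_{z,K'}(x)-f(x)-d(x)|\le5\eta^2\quad\text{for }|x|\le1.\tag{13}$$

Let $u\in Q_j$ and $|t|\le1$. By Definition 2.1, (13), Lemma 3.1 and (12),

$$-11\eta^2\le(f+d)(h+tu)-(f+d)(h)\le t\langle\nabla f(h)+\nabla d(h),u\rangle+(c_1+\hat c)t^2.$$

Now take $t=\pm\eta$. ■

By (2), this lemma applies to the first call (7), with $j=0$ and $h=0$. Thus

$$\|s\|_0\le c_2\eta/2\le\tfrac18.\tag{14}$$

The solver does not accept an additional linear term, but we can imitate one by moving the centre.

> **Probe of level $j$ with input $w$.**
>
> 1. Let $q$ be a vector closest to $\bar g+w$ among those with $|q|\ge\frac18\mu_j^{1/2}$. Put $\zeta=q-\bar g-w$.
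> 2. Put $z=q/\mu_j$, $K'=\mu_j/|z|^{p-1}$ and $d=d_{z,K'}$. Compute $h=T(z,K')$ and $\nabla f(h)$.
> 3. Return $h$, $\ e=\nabla d(h)-\nabla d(0)-\zeta$, and $\nu=w-\nabla\psi(h)-e$.

**Lemma 3.3.** *Let $0\le j\le J$, $\|w\|_j\le\frac18$ and $|w|\le\mu_j$. Then $K'\ge L$, condition (12) holds, $h\in Q_j$, and*

$$w=\nabla\psi(h)+e+\nu,\qquad|e|\le c_2\mu_j^{1/2},\qquad\|\nu\|_j\le c_2\eta.$$

**Proof.** We have $|\zeta|\le\frac18\mu_j^{1/2}$, so $\|\zeta\|_j\le\frac18$. Since $|\bar g|\le\mu_0$, we also have $\frac18\mu_j^{-1/2}\le|z|\le2$. Hence $K'\ge1\ge L$. For $|x|\le2\mu_j^{-1/2}$ we get $|x-z|\le17|z|$, and (12) follows from (2).

Note that $\nabla d(0)=-q$. Convexity of $t\mapsto t^{(p+1)/2}$ gives

$$d(x)\ge d(0)+\tfrac12\mu_j(|x-z|^2-|z|^2)=d(0)-\langle q,x\rangle+\tfrac12\mu_j|x|^2.$$

So, for $x$ on the boundary of $Q_j$, by (14),

$$(f+d)(x)-(f+d)(0)\ge\psi(x)+\tfrac12\mu_j|x|^2+\langle s-w-\zeta,x\rangle\ge\tfrac12-\tfrac38>11\eta^2.$$

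By (13), $\varphi_{z,K'}>\varphi_{z,K'}(0)+\delta$ on this boundary. On the segment $[0,h]$ the convex function $\varphi_{z,K'}$ is at most $\varphi_{z,K'}(0)+\delta$. Therefore $h\in Q_j$.

Now (12) gives $|e|\le(\hat c+\frac18)\mu_j^{1/2}$. Finally, $\nu=s-(\nabla f(h)+\nabla d(h))$, so the last bound follows from Lemma 3.2 and (14). ■

The remainder $e$ is controlled in the Euclidean norm. The error $\nu$ is small only in $\|\cdot\|_j$, and it may be too long to serve as the next input at the same level. We shorten it by using the higher levels.

Denote by $\mathcal G(\sigma)$ the set of finite sums $\sum_i\theta_i\nabla\psi(h_i)$ with $h_i\in Q_0$, $\theta_i\ge0$ and $\sum_i\theta_i\le\sigma$.

**Lemma 3.4.** *Let $0\le j\le J$ and $\|w\|_j\le1$. With at most $2m^{J-j}$ probes we can compute $G\in\mathcal G(\sigma_j)$, together with its representation, such that $|w-G|\le\sigma_j\mu_j^{1/2}$.*

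**Proof.** We use downward induction on $j$. For $j=J$ we take $G=0$, by (10).

Let $j<J$ and $\gamma=16c_2\sigma_{j+1}$, so that $\sigma_j=4\gamma c_2$. Starting from $w_0=w$, perform the following round for $i=0,\dots,m-1$.

1. Apply the procedure of level $j+1$ to $w_i$, obtaining $G_i\in\mathcal G(\sigma_{j+1})$.
2. Make a probe of level $j$ with input $(w_i-G_i)/\gamma$, obtaining $h_i,e_i,\nu_i$.
3. Put $w_{i+1}=2\gamma\nu_i$.

Suppose $\|w_i\|_j\le1$. Then $\|w_i\|_{j+1}\le1$, so Step 1 is legitimate. By the induction hypothesis and Lemma 3.1,

$$|w_i-G_i|\le\sigma_{j+1}\mu_j\le\gamma\mu_j,\qquad\|w_i-G_i\|_j\le1+c_1\sigma_{j+1}\le\gamma/8.$$

Thus Lemma 3.3 applies in Step 2, and $\|w_{i+1}\|_j\le2\gamma c_2\eta\le\sigma_0\eta\le1$. Hence all rounds are legitimate.

Each round yields $w_i=G_i+\gamma\nabla\psi(h_i)+\gamma e_i+\frac12w_{i+1}$. Put

$$G=\sum_{i<m}2^{-i}\big(G_i+\gamma\nabla\psi(h_i)\big)\in\mathcal G(4\gamma)\subseteq\mathcal G(\sigma_j).$$

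By (10), $|w_m|\le2^{m+1}$. Therefore

$$|w-G|\le2\gamma c_2\mu_j^{1/2}+2^{-m}|w_m|\le\tfrac12\sigma_j\mu_j^{1/2}+2\le\sigma_j\mu_j^{1/2}.$$

The number of probes is $m+m^2+\dots+m^{J-j}\le2m^{J-j}$. ■

**Lemma 3.5.** *Let $\bar\rho\ge\rho_\delta$, and let (8) hold for the step (7). With at most $cm^J$ calls we can compute $g$ such that $(b,g,\lambda)$ is a $(K\bar\rho^{\,p-1},\bar\rho)$-certified step from $y$. If $|b-y|>\bar\rho$, this step is $(K\bar\rho^{\,p-1},\xi)$-certified for every $\xi\in(0,\bar\rho]$.*

**Proof.** We work in the units (9). Put $\omega=c_2\eta$, so that $\omega\sigma_0\le1/(20c_2)$. By (14) we may apply Lemma 3.4 with $j=0$ to $-s/\omega$. Let $G=\sum_i\theta_i\nabla\psi(h_i)$ be the result.

Let $l$ be the combination of the linearizations of $f$ at the points $h_i$, with weights $\omega\theta_i$, and at $0$, with weight $1-\omega\sum_i\theta_i$. This is a convex combination, so $l\le f$. Its gradient is $g=\nabla f(0)+\omega G$, and

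$$|g-\bar g|=|s+\omega G|\le\omega\sigma_0\mu_0^{1/2}\le\frac{\mu_0}{20}.$$

By Lemma 3.1,

$$f(0)-l(0)=\omega\sum_i\theta_i\big(\langle\nabla\psi(h_i),h_i\rangle-\psi(h_i)\big)\le\omega\sigma_0c_1\le\frac{\mu_0}{20}.$$

Write $g/\mu_0=\alpha y+u$, where $\alpha=|y|^{p-1}\le1$ and $|u|\le\frac1{20}$. Then

$$D\le(\alpha^2-2\alpha)|y|^2+2(\alpha-1)\langle y,u\rangle+|u|^2+\tfrac1{10}\le-\alpha|y|^2+\tfrac14.$$

For a short step, $\bar\rho=1$ and $D+\frac12|y|^2\le\frac34$. For a long step, $|y|=1>\bar\rho$ and $D+\frac12|y|^2\le-\frac14$. In both cases (3) holds. ■

## 4. Inexact methods of arbitrary order

We return to the original units. Given $N$, let $J$ be the smallest positive integer with

$$\mu_J\ge\mu_0\frac{M}{LR^{p-1}}N^{3(p-1)/2},$$

and take $K$ from (6). Put

$$\ell=\ln\Big(16+N+\frac M{LR^{p-1}}\Big)>e.$$

Then $2^J\le c\ell$, and consequently

$$K\le\ell^cL,\qquad m\le c\ell,\qquad m^J\le\ell^{c\ln\ell}.\tag{15}$$

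**Lemma 4.1.** *Let $\delta\le C$. Whenever the upper-level method reaches iteration $k$, condition (8) holds for the step (7) with $y=y_k$ and $\bar\rho=\bar\rho_i$.*

**Proof.** Since $1\le t_i\le N$ and $\rho_\delta\le R$, we have $RN^{-3/2}\le\bar\rho\le3R$. By Lemma 2.1, $|y-x^*|\le8R$. From $\varphi_{y,K}(b)\le\varphi_{y,K}(x^*)+\delta$, inequality (1) and $f(b)\ge f_*$, we obtain

$$(K-L)|b-y|^{p+1}\le(K+L)(8R)^{p+1}+(p+1)\delta\le(K+2L)(8R)^{p+1}.$$

Since $K\ge2L$, this gives $|b-y|\le\rho\le16R$. So the ball in (8) lies within distance $41R$ of $x_0$. Finally, $\lambda\ge LR^{p-1}N^{-3(p-1)/2}$, and hence $\lambda\mu_J/\mu_0\ge M$. ■

**Theorem 4.1.** *Let $p\ge2$, let Assumption 2.1 hold, and let $0<\delta\le CN^{-(p+1)/2}$. Run the upper-level method with $\bar t=r/\rho_\delta$, computing its steps by Lemma 3.5. For any $\delta$-solver, the method makes at most $N\ell^{c\ln\ell}$ calls, and*

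$$f(x_N)-f_*\le\ell^c\,C\left[\frac1{N^{(3p+1)/2}}+\frac{(\delta/C)^{p/(p+1)}}{\sqrt N}\right].\tag{16}$$

**Proof.** The condition on $\delta$ gives $\bar t\ge1$, and the choice of $\bar t$ gives $\bar\rho_i=\xi_i$ for all $i$. By induction on $k$, Lemmas 4.1 and 3.5 supply all the required certified steps. The number of calls is bounded by (15).

In (4) we have $r/\tau=\max\{\rho_\delta,r/N\}$. Therefore

$$f(x_N)-f_*\le\frac{cKR^2}{Nr}\Big(\frac r\tau\Big)^p\le\frac{cKR}{\sqrt N}\max\{\rho_\delta,RN^{-3/2}\}^p.$$

Since $K\le\ell^cL$ and $\rho_\delta=R(\delta/C)^{1/(p+1)}$, this proves (16). ■

The tolerance in [14] corresponds to an error of order $C(\delta/C)^{p/(p+1)}$. In (16) this term is divided by $\sqrt N$.

For $0<\epsilon\le C$, put

$$\hat\epsilon=\frac\epsilon C,\qquad\hat\delta=\frac\delta C,\qquad\ell_\epsilon=\ln\Big(16+\frac{C+MR^2}\epsilon\Big).$$

From now on, $\tilde O$ hides a factor $\ell_\epsilon^{\,c\ln\ell_\epsilon}$.

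**Corollary 4.1.** *Let $p\ge2$ and let Assumption 2.1 hold. There is a constant $c_4$ such that, if $\delta\le\epsilon/\ell_\epsilon^{\,c_4}$, a point with $f(x)-f_*\le\epsilon$ can be found in*

$$\tilde O\Big(\hat\epsilon^{-\frac2{3p+1}}+\hat\delta^{\frac{2p}{p+1}}\hat\epsilon^{-2}\Big)$$

*calls. In particular, for all sufficiently small $\epsilon$, the inner accuracy*

$$\delta=C\,(\epsilon/C)^{\frac{3p+3}{3p+1}}$$

*is enough for the complexity $\tilde O\big((C/\epsilon)^{2/(3p+1)}\big)$.*

**Proof.** Let $E$ be the sum inside the first $\tilde O$. Then $1\le E\le2/\hat\epsilon$. Take $N=\lceil\ell_\epsilon^aE\rceil$ with a constant $a$. Then $\ell\le(a+2)\ell_\epsilon$, and the right-hand side of (16) is at most

$$2((a+2)\ell_\epsilon)^c\,\ell_\epsilon^{-a/2}\,\epsilon.$$

This does not exceed $\epsilon$ if $a$ is large enough, depending only on $p$. Further,

$$N\hat\delta^{2/(p+1)}\le4\ell_\epsilon^a(\delta/\epsilon)^{2/(p+1)}\le1$$

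if $c_4$ is large enough. So Theorem 4.1 applies.

For the particular choice of $\delta$, the two terms of $E$ coincide and $\delta/\epsilon=\hat\epsilon^{2/(3p+1)}$. This ratio is below $\ell_\epsilon^{-c_4}$ for small $\epsilon$. ■

## 5. Inexact second- and third-order methods

For $p\in\{2,3\}$ the function $\psi$ is almost quadratic. The probes can then solve linear systems, and short steps can be refined to any accuracy.

We use the setting of Section 3, in the units (9), with $c_3$ sufficiently large. In Lemmas 5.1 and 5.2 and their proofs, the constants $c$ do not depend on $c_3$. Put

$$U=\nabla^2f(0),\quad W=U+\mu_0I,\quad\|h\|_W=\langle Wh,h\rangle^{1/2},\quad\|w\|_*=\langle w,W^{-1}w\rangle^{1/2}.$$

We claim that

$$-\eta W\preceq\nabla^2f(x)-U\preceq\eta W\quad\text{for }|x|\le5.\tag{17}$$

For $p=2$ this follows from $\|\nabla^2f(x)-U\|\le5\eta^2$. For $p=3$ we use an argument from [13]. We have

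$$0\preceq\nabla^2f(tx)\preceq U+tD^3f(0)[x]+\tfrac12\eta^2t^2|x|^2I.$$

Taking $t=\pm1/\eta$ gives $\pm D^3f(0)[x]\preceq\eta(U+\frac{25}2I)$. The remainder $\nabla^2f(x)-U-D^3f(0)[x]$ has norm at most $\frac{25}2\eta^2$, and $\mu_0=64$. This proves (17).

By (17), $\frac14\|h\|_W^2\le\psi(h)+\mu_0|h|^2\le4\|h\|_W^2$ for $|h|\le1$. Also $Q_0\subseteq\mu_0Q_1$, by convexity of $\psi$. Consequently,

$$\tfrac12\|w\|_*\le\|w\|_0\le2\|w\|_*,\qquad\|w\|_0\le\mu_0\|w\|_1,\qquad\|\nabla\psi(h)-Uh\|_*\le2\eta\ \text{ for }h\in Q_0.\tag{18}$$

**Lemma 5.1.** *Given $w$ and a positive number $\alpha\ge\|w\|_*$, we can compute $h$ with $\|w-Wh\|_*\le\alpha/4$ using at most $cm^J$ calls.*

**Proof.** By scaling $w$, we may assume $\alpha=\frac12$, so that $\|w\|_0\le1$. Let $G=\sum_i\theta_i\nabla\psi(h_i)$ be given by Lemma 3.4 with $j=0$. Put $\bar h=\sum_i\theta_ih_i$ and $u_0=w-G-\mu_0\bar h$. Then

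$$|u_0|\le2\sigma_0\mu_0^{1/2},\qquad\|w-W\bar h-u_0\|_*=\|G-U\bar h\|_*\le2\eta\sigma_0.\tag{19}$$

It remains to solve the system with right-hand side $u_0$. Given $u_i\ne0$, choose a scalar $\beta$ with $|\beta u_i|=\frac18\mu_1^{1/2}$ and $\langle\bar g,\beta u_i\rangle\ge0$. Make a probe of level $1$ with input $\beta u_i$. Lemma 3.3 applies, and $\zeta=0$ by the choice of sign. From the output $h,e,\nu$ define

$$\tilde h_i=h/\beta,\qquad u_{i+1}=(e-\mu_0h)/\beta.$$

If $u_i=0$, all subsequent vectors are set to zero.

Here $e=Bh$ with $B=\int_0^1\nabla^2d(th)\,dt$. The inequality $|th-z|<|z|/2$ requires $|z|/2<t|h|<3|z|/2$. So it holds on a subset of $[0,1]$ of measure at most $\frac23$. By (2) and (12),

$$\mu_0I\preceq\frac{\mu_1}{3\cdot2^{p-1}}I\preceq B\preceq\hat c\mu_1I.$$

Thus $V=U+B$ satisfies $W\preceq V\preceq\varkappa W$ with $\varkappa=\hat c\mu_0$.

Put $\tilde u_i=V\tilde h_i=W\tilde h_i+u_{i+1}$. Then $\beta(u_i-\tilde u_i)=\nabla\psi(h)-Uh+\nu$, and (18) gives

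$$\|u_i-\tilde u_i\|_*\le c\eta|u_i|.\tag{20}$$

The spectrum of $W^{1/2}V^{-1}W^{1/2}$ lies in $[1/\varkappa,1]$. Since $u_{i+1}=(I-WV^{-1})\tilde u_i=(B-\mu_0I)V^{-1}\tilde u_i$, we obtain

$$\|u_{i+1}\|_*\le\Big(1-\frac1\varkappa\Big)\|\tilde u_i\|_*,\qquad|u_{i+1}|\le c\|\tilde u_i\|_*.$$

For large $c_3$, these bounds and (20) give $\|\tilde u_{i+1}\|_*\le(1-\frac1{2\varkappa})\|\tilde u_i\|_*$. Hence $|u_i|\le c\sigma_0(1-\frac1{2\varkappa})^i$. Moreover,

$$u_0-W\sum_{i<k}\tilde h_i=u_k+\sum_{i<k}(u_i-\tilde u_i).$$

By (19) and (20),

$$\Big\|w-W\Big(\bar h+\sum_{i<k}\tilde h_i\Big)\Big\|_*\le c\sigma_0\Big(1-\frac1{2\varkappa}\Big)^k+c\sigma_0\eta.$$

Recall that $\sigma_0\eta=1/c_3$ and $\ln\sigma_0\le cJ$. So the right-hand side is at most $\frac18$ for large $c_3$ and some $k\le cJ$. ■

**Lemma 5.2.** *Let $p\in\{2,3\}$, $\bar\rho\ge\rho_\delta$ and $0<\xi\le\bar\rho$, and let (8) hold for the step (7). Then a $(K\bar\rho^{\,p-1},\xi)$-certified step from $y$ can be computed with at most $cm^J(m+\ln(\bar\rho/\xi))$ calls.*

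**Proof.** If the step (7) is long, we use Lemma 3.5. Otherwise $\bar\rho=1$ in the units (9). Let $w(x)=\nabla f(x)+\mu_0(x-y)$. Then $w(0)=s-\mu_0(1-|y|^{p-1})y$, and therefore $\|w(0)\|_*\le\alpha_0:=2\mu_0^{1/2}$.

Start from $b^0=0$ and put $\alpha_i=2^{-i}\alpha_0$. Given $b^i$ with $\|w(b^i)\|_*\le\alpha_i$, apply Lemma 5.1 to $w(b^i)$ and $\alpha_i$, obtaining $h^i$. Set $b^{i+1}=b^i-h^i$. Then $\|h^i\|_W\le\frac54\alpha_i$, so

$$|b^{i+1}|\le\mu_0^{-1/2}\cdot\tfrac54\cdot2\alpha_0=5.$$

By (17), $\|w(b^{i+1})\|_*\le\frac14\alpha_i+\frac54\eta\alpha_i\le\alpha_{i+1}$, and the process can continue.

Since $\|W\|\le2\mu_J$, we get $|w(b^i)|\le\mu_0\xi$ for $i=\lceil m+\log_2(1/\xi)\rceil$. Return $(b^i,\nabla f(b^i),\mu_0)$, and let $l$ be the linearization of $f$ at $b^i$. Then

$$D+|b^i-y|^2=|w(b^i)|^2/\mu_0^2\le\xi^2,$$

which implies (3). ■

**Theorem 5.1.** *Let $p\in\{2,3\}$, let Assumption 2.1 hold, and let $0<\delta\le C$ and $N\ge1$. Run the upper-level method with $\bar t=\infty$ and with $J,K$ from Section 4, computing its steps by Lemma 5.2. For any $\delta$-solver, the method makes at most $N\ell^{c\ln\ell}$ calls, and*

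$$f(x_N)-f_*\le\ell^c\,C\left[\frac1{N^{(3p+1)/2}}+\frac{(\delta/C)^{(p-1)/(p+1)}}{N^2}\right].$$

**Proof.** Lemmas 4.1 and 5.2 supply all the required steps. Since $\bar\rho_i/\xi_i\le N^{3/2}$, the number of calls is bounded by (15). The error bound follows from (4) with $\tau=N$ and $K\le\ell^cL$. ■

Choosing $N$ as in the proof of Corollary 4.1, with $E$ equal to the sum below, we obtain the following.

**Corollary 5.1.** *Let $p\in\{2,3\}$ and let Assumption 2.1 hold. For all $\epsilon,\delta\in(0,C]$, a point with $f(x)-f_*\le\epsilon$ can be found in*

$$\tilde O\Big(\hat\epsilon^{-\frac2{3p+1}}+\hat\delta^{\frac{p-1}{2(p+1)}}\hat\epsilon^{-\frac12}\Big)$$

*calls.*

## 6. Lower complexity bounds

Consider deterministic methods that access $f$ through a $\delta$-solver, with arbitrary centres and admissible parameters, and through the first-order oracle $(f,\nabla f)$. We rely on two known results, both valid in sufficiently large dimension.

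**(A)** [2, Theorem 3]. For any deterministic method making $k\ge1$ queries of $f$ and its first $p$ derivatives, there is a convex function with $L$-Lipschitz $p$th derivative and $|x_0-x^*|\le R$ on which the error is at least $C/(ck^{(3p+1)/2})$. The function constructed there is a linear function plus a sum of $(p+1)$th powers of absolute values of linear forms in $x-x_0$.

**(B)** [11]. For any deterministic method making $k\ge1$ first-order queries, and any $M_0>0$, there is a convex quadratic function with $\|\nabla^2f\|\le M_0$ and $|x_0-x^*|\le R$ on which the error is at least $M_0R^2/(ck^2)$.

**Theorem 6.1.** *Let $p\ge2$, $0<\delta\le C$ and $N\ge1$. For every method of the above type making at most $N$ calls, there are a dimension $n$, a function $f$ satisfying Assumption 2.1 with $M=cLR^{p-1}$, and a $\delta$-solver, such that the output $\hat x$ satisfies*

$$f(\hat x)-f_*\ge\frac Cc\left[\frac1{N^{(3p+1)/2}}+\frac{(\delta/C)^{(p-1)/(p+1)}}{N^2}\right].$$

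**Proof.** It suffices to obtain each term separately. An exact solver can be implemented with one query of order $p$, so the first term follows from (A). For that function, the derivatives of orders $2,\dots,p$ vanish at $x_0$. Hence $\|\nabla^2f(x)\|\le L|x-x_0|^{p-1}$, which gives the bound on $M$.

For the second term, let $f$ be a convex quadratic with Hessian $U$, where

$$\|U\|\le M_0:=\Big(\frac\delta{p+1}\Big)^{\frac{p-1}{p+1}}\Big(\frac L{(p-1)!}\Big)^{\frac2{p+1}}\le LR^{p-1}.$$

Given $z$ and an admissible $K$, put $g=\nabla f(z)$. Let the solver return the minimizer of $\varphi=\varphi_{z,K}$ on $z+\operatorname{span}\{g,Ug\}$. This point is determined by $g$, $Ug$ and $U^2g$, which can be found from three gradients of $f$.

We check that this is a $\delta$-solver. Let $z+h^*$ be the exact minimizer and $\lambda=K|h^*|^{p-1}$, so that $(U+\lambda I)h^*=-g$. Define $\rho$ by $K\rho^{p-1}=M_0$. Since $K\ge L/(p-1)!$, we have $(p+1)M_0\rho^2\le\delta$.

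If $\lambda\le M_0$, then $|h^*|\le\rho$, and by convexity

$$\varphi(z)-\varphi(z+h^*)\le-\langle g,h^*\rangle\le2M_0\rho^2\le\delta.$$

If $\lambda>M_0$, take

$$h=-\lambda^{-2}(\lambda I-U)g=(I-\lambda^{-2}U^2)h^*.$$

Then $|h|\le|h^*|\le\rho\lambda/M_0$. On the ball of radius $|h^*|$ around $z$ we have $\nabla^2\varphi\preceq(p+1)\lambda I$. Therefore

$$\varphi(z+h)-\varphi(z+h^*)\le\frac{p+1}2\lambda\Big(\frac{M_0}\lambda\Big)^4|h^*|^2\le\frac{p+1}2M_0\rho^2\le\delta.$$

With this solver, the method becomes a first-order method with at most $3N$ queries. The second term now follows from (B). ■

For $p=2,3$, Theorem 6.1 matches Corollary 5.1 up to the factor hidden in $\tilde O$.

For every $p\ge2$, it shows that the exponent of the inner accuracy in Corollary 4.1 is sharp. Suppose that $\hat\delta=\hat\epsilon^{\,\beta}$ is sufficient for the complexity $N=\hat\epsilon^{-2/(3p+1)-o(1)}$. Then

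$$\hat\epsilon^{\,\beta\frac{p-1}{p+1}}\le c\,\hat\epsilon N^2=\hat\epsilon^{\frac{3(p-1)}{3p+1}-o(1)},\qquad\text{and so}\qquad\beta\ge\frac{3p+3}{3p+1}.$$

For $p\ge4$ and coarser $\delta$, our upper and lower bounds do not match.

**Remark 6.1.** The upper bounds cannot be extended to a composite term $\Psi$ that is seen only through the solver. Take $f=0$ on $\mathbb R$, and $\Psi(x)=\pm\gamma x$ with domain $[-R,R]$. Let $\gamma$ be a small multiple of $(L\delta^p)^{1/(p+1)}$. Then the projection of the centre onto $[-R,R]$ is a valid answer for both signs, so an error of $\gamma R$ is unavoidable. We do not know whether access to the exact proximal operator of $\Psi$ permits an extension.
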